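# Optimal Pure Dynamic Programming for Set Partitioning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *graph-restricted coalition structure generation*, $n$ agents are the vertices of a connected graph, each of its $m$ connected vertex sets has a value, and we seek a partition into connected sets of maximum total value. The complete graph gives the Complete Set Partitioning problem. For that case, Michalak et al. determined how few splitting operations the classical dynamic program can use.

We solve this problem for every graph, and for all *pure* dynamic programs, i.e., fixed sequences of additions and maximisations. The minimum number of additions is exactly $m-t_2-1+t_\triangle$. Here, $t_2$ counts the partitions into two connected sets, and $t_\triangle$ counts the partitions into three pairwise adjacent connected sets. An explicit algorithm attains this number.

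We then prove that $t_\triangle\le 36n^2m$ in planar graphs. Consequently, on planar graphs, and more generally on graphs of any fixed genus, the problem can be solved for arbitrary real values in time $m\cdot\mathrm{poly}(n)$, with additions and comparisons at unit cost. The recurrences behind earlier algorithms need about $m^{1.58}$ steps on some planar graphs with exponentially large $m$. Finally, for integer values of magnitude at most $W$, we obtain time $mW\cdot\mathrm{poly}(n,\log W)$ on every graph.

## 1. Introduction

The *coalition structure generation* problem asks how to divide a set of agents into teams when every possible team has a known value. Agents can often cooperate only along the links of a network, as with sensors that must relay messages, generators that share power lines, or precincts that must form contiguous districts. Following Myerson [14], such settings are modelled by a *synergy graph*, in which a coalition is *feasible* if it is connected. The input then consists of one value for each of the $m$ feasible coalitions.

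An exact algorithm must read all $m$ values in the worst case, and $m$ can be far smaller than $2^n$. The main exact methods compare with this lower bound as follows.

- **ODP**, due to Michalak et al. [13], treats the complete graph. It evaluates $\frac12(3^{n-1}-1)$ of the splits in Yeh's dynamic program [22], and no smaller set of splits suffices. This is about $m^{\log_2 3}\approx m^{1.58}$ operations.
- **DyCE** [21] and **DyPE** [19] adapt dynamic programming to a synergy graph. Their recurrences still need about $m^{1.58}$ operations on some planar graphs (Section 3).
- **Inclusion-exclusion** [2, 5] handles small integer values in time $2^n\mathrm{poly}(n)$. It works with all subsets, feasible or not.

Michalak et al. observed that ODP's operations correspond one-to-one to the partitions into two or three coalitions. This suggests that the cost of the whole problem is governed by three-part partitions, which a network may make scarce. We therefore ask: *what is the exact cost of dynamic programming on a given network, and when is it close to the cost of reading the input?*

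We obtain three results.

- **An optimal pure dynamic program for every graph.** Our algorithm, G-ODP, performs
$$\mu(G)=m-t_2-1+t_\triangle$$
additions and as many comparisons. No program built from additions and maximisations uses fewer additions, even if it only has to handle the values 0 and 1 (Theorems 7 and 8). The optimality of ODP is the special case in which the graph is complete and the competing programs are sets of splits.

- **Time $m\cdot\mathrm{poly}(n)$ for real values on surfaces.** Planar graphs satisfy $\mu(G)\le 37n^2m$ (Theorem 11). A graph of Euler genus $g$ has at most $n^{O(g+k)}m$ feasible partitions into $k$ coalitions (Theorem 13). For fixed $g$, this gives an exact algorithm that is linear in the input size up to a factor polynomial in $n$. If the number of coalitions is also bounded by a constant, the same time suffices under arbitrary externalities.

- **Time $mW\cdot\mathrm{poly}(n,\log W)$ for integer values in $[-W,W]$ on every graph.** We show that fast subset convolution can be carried out on the feasible coalitions alone (Theorems 16 and 17).

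Section 2 fixes notation, and Section 3 examines the existing recurrences. Sections 4, 5 and 6 prove the three results. Section 7 evaluates $\mu(G)$ on concrete families, Section 8 discusses related work, and Section 9 concludes. Routine proofs are in Appendix A.

## 2. Preliminaries

Let $G=(A,E)$ be a simple connected graph on the agents $A=\{a_1,\dots,a_n\}$, where $n\ge2$. A disconnected graph can be solved one component at a time. The *components* of a set of agents are those of the subgraph it induces. Two disjoint sets are *adjacent* if an edge joins them.

**Definition 1.** *A coalition $C\subseteq A$ is* feasible *if it is non-empty and connected. A* coalition structure *is a partition of $A$ into feasible coalitions. A* triangle *is a coalition structure consisting of three pairwise adjacent coalitions.*

We write $\mathcal C$ for the set of feasible coalitions and $m=|\mathcal C|$. We write $t_k$ for the number of coalition structures with exactly $k$ coalitions, and $t_\triangle$ for the number of triangles.

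**Definition 2.** *Given $v:\mathcal C\to\mathbb R$, the* coalition structure generation problem on $G$ *is to find a coalition structure $CS$ that maximises $V(CS)=\sum_{C\in CS}v(C)$.*

Adding or comparing two real values takes one step.

Distinct two-part structures share no coalition and do not use $A$, so $2t_2+1\le m$. If a three-part structure is not a triangle, two of its coalitions are the components of the complement of the third, so the third determines it. Hence
$$\tfrac12(m-1)+t_\triangle\le\mu(G)\le m+t_\triangle,\qquad t_3\le m+t_\triangle. \tag{1}$$

As in [13], we call a split a *movement*. Here, a movement is an unordered pair $\{C,D\}$ of disjoint, adjacent, feasible coalitions. Given a set $M$ of movements, the algorithm $\mathrm{DP}_M$ computes
$$f_M(S)=\max\Big(\{v(S)\}\cup\{f_M(C)+f_M(D):\{C,D\}\in M,\ C\cup D=S\}\Big) \tag{2}$$
for all $S\in\mathcal C$, in order of size. It uses $|M|$ additions and $|M|$ comparisons. By induction, $f_M(S)$ is the value of a partition of $S$ into feasible coalitions, and this partition can be recovered by recording the maximisers.

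Our lower bound applies to a wider class of algorithms.

**Definition 3.** *A* pure dynamic program *for $G$ is a circuit whose inputs are the values $v(C)$, $C\in\mathcal C$, and whose gates each return the sum or the maximum of two operands.*

Such a program may depend on $G$ in any way. It may keep several table entries for one set of agents, and it may use disconnected sets as subproblems.

## 3. The Splitting Recurrence vs. the Pivot Recurrence

The *splitting recurrence* is (2) with all movements allowed. It underlies DyCE. It can be combined with the *size test* of [13], which retains $\{C,D\}$ only if $C\cup D=A$ or $\max\{|C|,|D|\}\le n-|C|-|D|$.

The *pivot recurrence* underlies DyPE. It designates an agent $p(S)$ in each subproblem $S$, and tries every coalition containing that agent:
$$f(S)=\max_{C\in\mathcal C:\ p(S)\in C\subseteq S}\Big(v(C)+\sum_{K\text{ a component of }S\setminus C}f(K)\Big).$$
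It is evaluated on $A$ and on all sets that arise recursively.

Both recurrences are costly on the complete bipartite graph $K_{2,r}$, which is planar.

**Proposition 4.** *The graph $K_{2,r}$ has $m=\Theta(2^r)$. On it, the splitting recurrence evaluates $\Omega(3^r/r)$ movements, even with the size test. The pivot recurrence evaluates $\Omega(3^r)$ terms, for every choice of pivots. In contrast, $\mu(K_{2,r})=\Theta(r2^r)$.*

The proof is in Appendix A.

## 4. An Optimal Pure Dynamic Program

Section 4.1 divides the feasible coalitions into two kinds. Section 4.2 uses this division to select the movements of G-ODP, and Section 4.3 proves that their number cannot be reduced.

### *4.1. Pockets and Closed Coalitions*

A *pocket* of a feasible coalition $C$ is a component of $A\setminus C$ that does not contain $a_1$. We call $C$ *closed* if it has no pockets.

**Lemma 5.**

*(a) The closed coalitions are $A$ and the feasible coalitions $C$ such that $a_1\notin C$ and $A\setminus C$ is feasible. There are $t_2+1$ of them.*

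*(b) If $K$ is a pocket of $C$, then $K$ is closed, $C\cup K$ is feasible, and the pockets of $C\cup K$ are the remaining pockets of $C$.*

*Proof.* (a) If $a_1\in C$, every component of $A\setminus C$ is a pocket, so $C$ is closed only when $C=A$. If $a_1\notin C$, all components but one are pockets. Finally, every two-part structure has exactly one coalition that avoids $a_1$.

(b) Since $G$ is connected, every component of $A\setminus C$ is adjacent to $C$. Thus both $C\cup K$ and $A\setminus K$ are connected. The components of $A\setminus(C\cup K)$ are those of $A\setminus C$ other than $K$. □

### *4.2. The G-ODP Algorithm*

For a feasible coalition $C$ that is not closed, let $K(C)$ be the pocket whose least agent has the smallest index.

**Definition 6.** *G-ODP is $\mathrm{DP}_M$ with $M=M_1\cup M_2$, where*
$$\begin{aligned}
M_1&=\big\{\{C,K(C)\}: C\in\mathcal C\text{ is not closed}\big\},\\
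M_2&=\big\{\{X,Y\}:\{X,Y,Z\}\text{ is a triangle with }a_1\in Z\big\}.
\end{aligned}$$

**Theorem 7.** *For all real values, G-ODP finds an optimal coalition structure using exactly $\mu(G)$ additions and $\mu(G)$ comparisons of values. Its total running time is $\mu(G)\cdot\mathrm{poly}(n)$.*

*Proof.* **Number of movements.** A movement in $M_1$ has exactly one member that is not closed, and that member determines it. Thus $|M_1|=m-t_2-1$. Both members of a movement in $M_2$ are closed, and $|M_2|=t_\triangle$. Hence $|M|=\mu(G)$.

**Correctness.** Fix a coalition structure $CS$. We prove by induction on $|S|$ that every closed coalition $S$ that is a union of members of $CS$ satisfies
$$f_M(S)\ge\sum_{C\in CS:\ C\subseteq S}v(C). \tag{3}$$
Taking $S=A$ then proves correctness. Let $T=A\setminus S$. If $S\ne A$, then $T$ is feasible, contains $a_1$, and is adjacent to at least one member of $CS$ inside $S$. There are two cases.

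- **Case 1: $S=A$, or exactly one member of $CS$ inside $S$ is adjacent to $T$.** Let $C$ be that member, or the member containing $a_1$ if $S=A$. No edge joins $S\setminus C$ to $T$, so the pockets of $C$ are precisely the components of $S\setminus C$. Call them $K_1,\dots,K_q$ in order of their least agents, where possibly $q=0$. By Lemma 5(b), each pair $\{C\cup K_1\cup\dots\cup K_{j-1},K_j\}$ belongs to $M_1$. Therefore
$$f_M(S)\ge v(C)+\sum_{j=1}^q f_M(K_j).$$
Each $K_j$ is closed and smaller than $S$. It is a union of members of $CS$, because those members are connected. The induction hypothesis gives (3).

- **Case 2: two distinct members $C,C'$ of $CS$ inside $S$ are adjacent to $T$.** Take a spanning tree of the adjacency graph of the members inside $S$, and delete an edge on its path from $C$ to $C'$. This divides $S$ into adjacent feasible coalitions $X\supseteq C$ and $Y\supseteq C'$, each a union of members of $CS$. Both are adjacent to $T$, so $\{X,Y,T\}$ is a triangle. Thus $X$ and $Y$ are closed and $\{X,Y\}\in M_2$. Now $f_M(S)\ge f_M(X)+f_M(Y)$, and the induction hypothesis gives (3).

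**Running time.** Generate $\mathcal C$ in order of size by adding one adjacent agent at a time, and store it in a trie. This produces $\mathcal C$ and $M_1$ in time $m\cdot\mathrm{poly}(n)$.

The partitions of a connected graph into two connected parts can be listed in polynomial time per partition [18]. Do this for every closed $S\ne A$, and retain the partitions that form a triangle with $A\setminus S$. Every listed partition gives a different three-part structure, so at most $t_3$ are listed. The bound follows from (1). □

### *4.3. Optimality*

**Theorem 8.** *Every pure dynamic program that returns $\max_{CS}V(CS)$ for all $v:\mathcal C\to\{0,1\}$ has at least $\mu(G)$ addition gates.*

*Proof.* A *parse tree* is obtained by unfolding the circuit from its output, keeping both operands at each occurrence of an addition and one operand at each occurrence of a maximum. Its leaves are labelled with feasible coalitions. By distributivity, the output is the maximum, over all parse trees, of the sum of the leaf values. We establish three facts.

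*(i) The labels of any two leaves of a parse tree are disjoint.* Suppose two leaves have intersecting labels $C,C'$, possibly equal. Give value 1 to these coalitions and 0 to all others. The optimum is at most 1, but the output is at least 2.

*(ii) Every coalition structure $CS$ is the set of leaf labels of some parse tree.* Give value 1 exactly to the members of $CS$. The output is $|CS|$, so by (i) some parse tree contains all of them. They cover $A$, so by (i) it has no other leaves.

Call a parse tree *full* if its labels cover $A$. At an occurrence of an addition gate in a full tree, let $L$ and $R$ be the sets of agents covered by the left and right subtrees.

*(iii) The sets $L$ and $R$ depend only on the gate.* Let $L',R'$ come from another occurrence of the gate in a full tree. Replace the left subtree of the first occurrence with that of the second. The result is a parse tree whose unchanged leaves cover $A\setminus L$, so (i) gives $L'\subseteq L$. By symmetry $L'=L$, and likewise $R'=R$.

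We call $\{L,R\}$ the *signature* of the gate. It suffices to exhibit $\mu(G)$ different signatures.

For each triangle, choose a parse tree by (ii). It has three leaves, and its lower addition has signature $\{X,Y\}$ for two members $X,Y$ of the triangle.

For each feasible $C$ that is not closed, choose a parse tree for the structure consisting of $C$ and the components of $A\setminus C$. The first addition above the leaf $C$ has signature $\{C,Q\}$, where $Q$ is a non-empty union of components of $A\setminus C$.

These $t_\triangle+(m-t_2-1)$ signatures are distinct:

- Two members of a triangle determine the third, so different triangles give different signatures.
- Suppose $\{C,Q\}=\{X,Y\}$, where $\{X,Y,Z\}$ is a triangle and $C=X$. Then $A\setminus C=Y\cup Z$ is connected. This forces $Q=Y\cup Z\ne Y$, a contradiction.
- Suppose $\{C,Q\}=\{C',Q'\}$ with $C\ne C'$. Then $C'=Q$ is connected, so it is a single component of $A\setminus C$. Consequently $A\setminus C'$ is connected, which gives $C=Q'=A\setminus C'$. By Lemma 5(a), whichever of $C,C'$ avoids $a_1$ is closed, a contradiction. □

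## 5. The Search Space of Graphs on Surfaces

By (1), G-ODP runs in time $m\cdot\mathrm{poly}(n)$ whenever $t_\triangle\le m\cdot\mathrm{poly}(n)$. We prove this inequality on surfaces by encoding an entire coalition structure as *one* feasible coalition and a few additional labels. The embedding is used only in the analysis.

### *5.1. The Link Between Coalition Structures and the Dual Graph*

Let $G$ have Euler genus $g$, so that $g=0$ for planar graphs, and fix a cellular embedding of that genus. Each face is bounded by a closed walk. Every edge has exactly two *occurrences* on these walks, possibly on the same face. The dual multigraph $G^*$ is connected, and by Euler's formula it has $|E|-n+2-g$ vertices.

Fix a coalition structure $\{P_1,\dots,P_k\}$ with $k\ge2$, and give colour $i$ to the agents in $P_i$. An edge is *mixed* if its ends have different colours. Let $\Gamma$ be the subgraph of $G^*$ formed by the mixed edges and the faces on which they occur.

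The degree of a face in $\Gamma$ is the number of colour changes along its boundary, so it is at least two. A face of degree two has two monochromatic runs, and its two mixed occurrences involve the same pair of colours.

Join mixed edges whenever they meet at a face of degree two. This divides the edges of $\Gamma$ into *arcs*, each of which has a single colour pair. We write an arc as
$$e_1,F_1,e_2,\dots,F_{\ell-1},e_\ell, \tag{4}$$
where the edges are distinct and each $F_j$ has degree two. If an entire component of $\Gamma$ is a cycle, we omit one of its faces to obtain this form.

**Lemma 9.** *There are fewer than $3(g+k)$ arcs. If $g=0$ and the structure is a triangle, there is exactly one arc for each pair of colours, and every arc ends at faces of degree three.*

*Proof.* Work over $\mathbb F_2$. The cycle space of $G^*$ has dimension $n-1+g$. It contains the cut space of $G$, of dimension $n-1$, because a closed walk crosses any cut an even number of times.

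If a cut consists only of mixed edges, each of its sides is a union of the connected sets $P_i$. Such cuts form a space of dimension $k-1$. The cut space has codimension $g$ in the cycle space of $G^*$, so the cycle space of $\Gamma$ has dimension at most $g+k-1$.

Consider a component of $\Gamma$ whose cycle space has dimension $\rho$. Its minimum degree is at least two, so $\rho\ge1$. If $\rho=1$, it is a cycle and has one arc. If $\rho\ge2$, suppress its vertices of degree two. This leaves $p$ vertices and $q$ edges, one for each arc, with $q-p=\rho-1$ and $2q\ge3p$. Thus $q\le3(\rho-1)$, with equality only if all remaining degrees are three. Summing over the components proves the first claim.

For a triangle in a planar graph, the total dimension is at most two, and all three colour pairs occur. Three arcs are possible only if $\Gamma$ is connected with $\rho=2$ and $q=3$. This proves the second claim. □

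For an arc (4) between $P_i$ and $P_j$, its *bank in $P_j$* consists of the agents of $P_j$ that lie on $e_1,\dots,e_\ell$ or on $F_1,\dots,F_{\ell-1}$.

**Lemma 10.** *The bank in $P_j$ is connected. It is determined by the set $P_i$, the length $\ell$, and the occurrence of $e_1$ on $F_1$ (either occurrence if $\ell=1$).*

*Proof.* On each face $F_s$, the agents of $P_j$ form one run, which joins an end of $e_s$ to an end of $e_{s+1}$. Consecutive runs share an end, so the bank is connected.

On $F_s$, exactly two edge occurrences have precisely one end in $P_i$. Thus, knowing $P_i$ and the occurrence of $e_s$, we can find that of $e_{s+1}$. The other occurrence of $e_{s+1}$ identifies the next face. This traces the arc, and its bank consists of the agents encountered outside $P_i$. □

### *5.2. Planar Graphs*

**Theorem 11.** *If $G$ is planar, then $t_\triangle\le36n^2m$, and hence $\mu(G)\le37n^2m$.*

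*Proof.* Let $\{X,Y,Z\}$ be a triangle. By Lemma 9, the edges between $X$ and $Y$ form a single arc (4), and $e_1$ occurs on a face $F_0$ of degree three. The boundary of $F_0$ has exactly three runs, one of each colour.

Let $B$ be the bank of the arc in $X$, together with the $X$-run of $F_0$. Then $B$ is connected and adjacent to $Z$, so $U=B\cup Z$ is feasible. Moreover, $U$ is disjoint from $Y$ and contains every neighbour of $Y$ outside $Y$. Thus $Y$ is a component of $A\setminus U$.

Encode the triangle by three items:

1. the coalition $U$;
2. the edge $e_\ell$;
3. the occurrence on $F_0$ of the edge between $Z$ and $X$, directed from $Z$ to $X$.

This code determines the triangle. Exactly one end of $e_\ell$ lies outside $U$, and its component in $A\setminus U$ is $Y$. Following the boundary of $F_0$ from the directed occurrence until it enters $Y$ reveals the $X$-run and the edge $e_1$. Tracing the arc up to $e_\ell$, as in Lemma 10, reveals the rest of $B$. Finally, $Z=U\setminus B$ and $X=A\setminus(Y\cup Z)$.

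There are at most $m\cdot|E|\cdot4|E|$ codes, and $|E|\le3n$. □

### *5.3. Arbitrary Genus and More Coalitions*

In general, our encoding set may be disconnected. The next lemma, proved in Appendix A, shows that this costs little.

**Lemma 12.** *For every $c\ge1$, at most $n^{2(c-1)}m$ non-empty subsets of $A$ have at most $c$ components.*

**Theorem 13.** *If $G$ has Euler genus $g$, then $t_k\le n^{24(g+k)}m$ for every $k\ge2$.*

*Proof.* Let $h=3(g+k)$. Given a structure, number its coalitions $P_1,\dots,P_k$ in order of their least agents. For each arc, with colours $i<j$, take its bank in $P_j$. Let $U$ be the union of these banks. By Lemmas 9 and 10, $U$ is non-empty and has at most $h$ components.

Encode the structure by $U$ and one record per arc. A record contains the pair $(i,j)$, and the length and initial occurrence from Lemma 10. There are at most $n^6$ possible records. Repeat a record if necessary to obtain a list of exactly $h$. By Lemma 12, there are at most $n^{8h}m$ codes.

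We recover the coalitions from the code in order. Suppose that $P_1,\dots,P_{i-1}$ are known. By Lemma 10, we can recover every chosen bank that lies in $P_i$, since the other colour of its arc is smaller than $i$. These banks make up $U\cap P_i$. Hence we know
$$R=P_1\cup\dots\cup P_{i-1}\cup(U\setminus P_i).$$

Every neighbour of $P_i$ outside $P_i$ lies in an earlier coalition, or in the chosen bank of an arc between $P_i$ and a later coalition. In both cases it lies in $R$. Therefore $P_i$ is a component of $A\setminus R$. It is the component containing the least agent outside $P_1\cup\dots\cup P_{i-1}$. The encoding is thus injective. □

**Corollary 14.** *Let $G$ have Euler genus $g$.*

*(a) G-ODP solves coalition structure generation for arbitrary real values in time $n^{O(g+1)}m$.*

*(b) For an arbitrary objective on coalition structures, given by an oracle, a best structure with at most $k$ coalitions can be found with $n^{O(g+k)}m$ steps and oracle calls.*

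*Proof.* Part (a) follows from Theorems 7 and 13, since $t_\triangle\le t_3$.

For (b), generate the structures level by level, splitting one coalition into two connected parts in all possible ways [18] and discarding duplicates. A structure with $j\ge2$ coalitions is generated at least once, because two of its coalitions are adjacent. It is generated at most $\binom j2$ times. Theorem 13 bounds the total. □

Part (b) allows arbitrary externalities among the coalitions. On the complete graph, for fixed $k$, the same search has size $\Theta(k^n)=\Theta(m^{\log_2k})$.

## 6. Integer Values on Arbitrary Graphs

Theorem 8 does not constrain algorithms that subtract. We now use subtraction to remove the dependence on $t_\triangle$ for bounded integer values.

For functions $\varphi,\psi$ from $\mathcal C$ to a commutative ring, and for $S\in\mathcal C$, define
$$(\zeta\varphi)(S)=\sum_{C\in\mathcal C:\ C\subseteq S}\varphi(C),\qquad
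(\varphi*\psi)(S)=\sum_{\substack{C,D\in\mathcal C\\ C\cup D=S,\ C\cap D=\emptyset}}\varphi(C)\psi(D).$$
The map $\zeta$ is unitriangular with respect to inclusion. It is therefore invertible, and $(\zeta^{-1}\theta)(S)$ depends only on the values of $\theta$ on feasible subsets of $S$.

**Lemma 15.** *Both $\zeta$ and $\zeta^{-1}$ can be applied with $O(n^2m)$ ring additions and subtractions and $m\cdot\mathrm{poly}(n)$ other steps.*

The proof is in Appendix A.

**Theorem 16.** *On every graph, $\varphi*\psi$ can be computed with $m\cdot\mathrm{poly}(n)$ ring operations and other steps.*

*Proof.* Let $\varphi^{(i)}$ agree with $\varphi$ on coalitions of size $i$ and vanish elsewhere, and define $\psi^{(j)}$ likewise. For each $s\le n$, compute
$$\theta_s=\sum_{i+j=s}(\zeta\varphi^{(i)})\cdot(\zeta\psi^{(j)}),$$
where the products are pointwise. We claim that $(\zeta^{-1}\theta_s)(S)=(\varphi*\psi)(S)$ whenever $|S|=s$. The theorem then follows from Lemma 15.

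For any $Q\subseteq A$, let $u_Q$ be the function on $\mathcal C$ that is 1 on supersets of $Q$ and 0 elsewhere. Then
$$\theta_s=\sum_{C,D\in\mathcal C:\ |C|+|D|=s}\varphi(C)\psi(D)\,u_{C\cup D}.$$
Fix a feasible $S$ of size $s$, and consider one term.

- **Case 1: $C\cup D$ is feasible.** Then $\zeta^{-1}u_{C\cup D}$ is the indicator of the single coalition $C\cup D$. The term contributes at $S$ exactly when $C\cup D=S$. In that case $|C|+|D|=|S|$ forces $C$ and $D$ to be disjoint.
- **Case 2: $C\cup D$ is not feasible.** Intersecting connected sets have a connected union, so $C$ and $D$ are disjoint and $|C\cup D|=s$. Since $C\cup D\ne S$, no subset of $S$ contains $C\cup D$. Thus $u_{C\cup D}$ vanishes on all feasible subsets of $S$, and the term contributes zero.

The surviving terms are exactly those of $(\varphi*\psi)(S)$. □

**Theorem 17.** *On every graph, if the values are integers in $[-W,W]$ with $W\ge1$, an optimal coalition structure can be found deterministically in time $mW\cdot\mathrm{poly}(n,\log W)$.*

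*Proof.* Add $W|C|$ to each $v(C)$. This adds $nW$ to the value of every structure. The value $f(S)$ of a best partition of $S\in\mathcal C$ into feasible coalitions now lies in $[0,2nW]$.

A partition of a connected set into two or more feasible coalitions can be divided into two groups with connected unions, by deleting an edge from a spanning tree of its adjacency graph. Hence $f$ satisfies (2) with all movements allowed.

Suppose that $f$ is known on all coalitions of size less than $s$. Put $\varphi(C)=x^{f(C)}$ on these coalitions and $\varphi(C)=0$ elsewhere. For $|S|=s\ge2$, the degree of the polynomial $(\varphi*\varphi)(S)$ is the best value of a split of $S$. Comparing it with $v(S)$ gives $f(S)$.

The coefficients of this polynomial are non-negative and less than $2^n$, so we may work in $(\mathbb Z/2^n\mathbb Z)[x]$. All intermediate polynomials have degree at most $4nW$. With fast multiplication, each ring operation takes time $W\cdot\mathrm{poly}(n,\log W)$.

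Thus $n-1$ applications of Theorem 16 determine $f$. An optimal structure is recovered by at most $2n-1$ scans of $\mathcal C$, each looking for a split that attains the recorded value. □

The same algorithm gives an anytime guarantee when it is run with successively smaller $\varepsilon$.

**Corollary 18.** *On every graph, for non-negative real values and $0<\varepsilon<1$, a structure of value at least $1-\varepsilon$ times the optimum can be found in time $(m/\varepsilon)\cdot\mathrm{poly}(n,\log(1/\varepsilon))$.*

*Proof.* Let $w=\max_C v(C)$, which we may assume is positive. The optimum is at least $w$, since any feasible coalition can be completed with singletons. Round the values down to multiples of $\varepsilon w/n$, and apply Theorem 17 with $W=\lceil n/\varepsilon\rceil$. Rounding reduces the value of any structure by at most $\varepsilon w$. □

## 7. Performance Evaluation

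The number of additions in G-ODP depends only on the graph, so we evaluate it analytically. By Theorem 8, the last column below is also the minimum over all pure dynamic programs.

| Graph | $m$ | $\mu(G)$ |
|---|---|---|
| Tree | varies | $m-n$ |
| Cycle | $n(n-1)+1$ | $\binom{n+1}3$ |
| $K_{2,r}$ | $\Theta(2^r)$ | $\Theta(r2^r)$ |
| Planar | varies | at most $37n^2m$ |
| $K_{3,r}$ | $\Theta(2^r)$ | $\Theta(3^r)$ |
| Complete | $2^n-1$ | $\frac12(3^{n-1}-1)$ |

A tree has $t_2=n-1$ and no triangles. A cycle has $t_2=\binom n2$ and $t_\triangle=\binom n3$, so the polynomial factor in Theorem 11 must be at least linear. In the complete graph, $t_2=2^{n-1}-1$ and $t_\triangle=\frac12(3^{n-1}-2^n+1)$, which recovers the count for ODP.

Two examples show that other common notions of sparsity cannot replace bounded genus.

- **Bounded treewidth.** The graph $K_{3,r}$ has treewidth at most three, and deleting one vertex makes it planar. Put its three hubs in different coalitions and assign each other agent to a hub. This gives a triangle unless all those agents choose the same hub. Hence $3^r-3\le t_\triangle\le3^{r+3}$, and $\mu=\Theta(m^{\log_23})$.

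- **Bounded degree and bounded pathwidth.** Take a sequence of $\ell$ hexagons. Mark three alternate vertices of each as hubs, and join every hub to every hub of the next hexagon. The maximum degree is at most eight.

  Colour the hubs of each hexagon with three different colours, and give each other vertex the colour of a neighbour. Every such colouring is a triangle, so $t_\triangle\ge48^\ell/6$. A feasible coalition with at least two agents contains a non-hub only if it contains a neighbouring hub. It therefore has at most $8+3\cdot8+3\cdot4+1=45$ possible intersections with each hexagon. Thus $m\le45^\ell+3\ell$, and $\mu=\Omega(m^{1.01})$.

## 8. Related Work

Our starting point is the analysis of ODP by Michalak et al. [13]. Their lower bound assigns a distinct movement to each partition into two or three coalitions. Theorem 8 develops that idea using the parse-tree and exchange arguments of Jerrum and Snir [10]. Jukna [11] discusses such circuits as models of dynamic programming.

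The closest algorithms for synergy graphs are DyCE, by Voice et al. [21], and DyPE, by Vinyals et al. [19]. Rahwan and Michalak [15] combine the latter with tree search. The use of connected subproblems with connected complements comes from DyPE, and the recursion on trees goes back to Demange [9]. G-ODP differs in evaluating each coalition together with its pockets only once, leaving all other work to triangles. Proposition 4 shows that the saving can be exponential. Voice et al. [20] prove NP-hardness on planar graphs for concisely represented values. This is consistent with Corollary 14, since $m$ may be exponential in $n$.

The description of a partition by a few arcs in the dual graph is familiar from multiway cut problems; see Dahlhaus et al. [8] and Colin de Verdière [6]. Lemma 9 is a version of that description. Recent work [7] bounds the contacts between vertices and other parts within a single connected partition of a planar graph. To our knowledge, the encodings that compare the number of partitions with the number of connected sets are new.

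Ranking by size and encoding values as polynomials are due to Björklund et al. [2, 5]. Faster transforms are known for families closed under taking subsets or supersets [3], and for lattices with few irreducible elements [4]. The connected sets of a graph need not be of either kind. Stoian and Kipf [17] apply convolution over all $2^n$ subsets to join ordering. Theorem 16 supplies the corresponding operation on connected sets alone.

Finally, Stoian [16] obtains min-sum subset convolution in time $O((3-\varepsilon)^n)$ through min-plus matrix products, for which Alman and Vassilevska Williams [1] gave truly subcubic algorithms. These methods are not pure dynamic programs, so Theorem 8 does not apply to them. We do not improve on them for the complete graph.

## 9. Conclusions and Future Work

We determined the exact number of additions that pure dynamic programming needs on every connected synergy graph. Up to a constant factor, it is the number of feasible coalitions plus the number of triangles. On a fixed surface, the number of triangles exceeds the number of feasible coalitions by at most a factor polynomial in $n$. For small integer values, convolution removes the dependence on triangles on every graph.

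Two questions remain open. First, does $\mu(G)\le m^{\log_23}\mathrm{poly}(n)$ hold for all graphs? The inequality of Kane and Tao [12] for arbitrary set families gives $\mu(G)\le m^{1.73}$. Second, which minor-closed classes satisfy $\mu(G)\le m\cdot\mathrm{poly}(n)$? We have not implemented G-ODP, and its practical value as a component of a hybrid such as ODP-IP remains to be measured.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. In *STOC*, 2007.

[3] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Trimmed Moebius inversion and graphs of bounded degree. *Theory of Computing Systems*, 47, 2010.

[4] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto, J. Nederlof, and P. Parviainen. Fast zeta transforms for lattices with few irreducibles. In *SODA*, 2012.

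[5] A. Björklund, T. Husfeldt, and M. Koivisto. Set partitioning via inclusion-exclusion. *SIAM Journal on Computing*, 39(2), 2009.

[6] É. Colin de Verdière. Multicuts in planar and bounded-genus graphs with bounded number of terminals. arXiv:1502.00911, 2015.

[7] *Counting contacts in connected partitions of graphs*. arXiv:2612.49321.

[8] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4), 1994.

[9] G. Demange. On group stability in hierarchies and networks. *Journal of Political Economy*, 112(4), 2004.

[10] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

[11] S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57, 2015.

[12] D. Kane and T. Tao. A bound on partitioning clusters. *Electronic Journal of Combinatorics*, 24(2), 2017.

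[13] T. Michalak, T. Rahwan, E. Elkind, M. Wooldridge, and N. R. Jennings. A hybrid exact algorithm for complete set partitioning. *Artificial Intelligence*, 230, 2016.

[14] R. Myerson. Graphs and cooperation in games. *Mathematics of Operations Research*, 2(3), 1977.

[15] T. Rahwan and T. Michalak. Coalition structure generation on graphs. arXiv:1410.6516, 2014.

[16] M. Stoian. Truly sub-$3^n$ min-sum subset convolution and join ordering. arXiv:2610.10282, 2026.

[17] M. Stoian and A. Kipf. DPconv: super-polynomially faster join ordering. arXiv:2409.08013, 2024.

[18] S. Tsukiyama, I. Shirakawa, H. Ozaki, and H. Ariyoshi. An algorithm to enumerate all cutsets of a graph in linear time per cutset. *Journal of the ACM*, 27(4), 1980.

[19] M. Vinyals, T. Voice, S. Ramchurn, and N. R. Jennings. A hierarchical dynamic programming algorithm for optimal coalition structure generation. arXiv:1310.6704, 2013.

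[20] T. Voice, M. Polukarov, and N. R. Jennings. Coalition structure generation over graphs. *Journal of Artificial Intelligence Research*, 45, 2012.

[21] T. Voice, S. D. Ramchurn, and N. R. Jennings. On coalition formation with sparse synergies. In *AAMAS*, 2012.

[22] D. Y. Yeh. A dynamic programming approach to the complete set partitioning problem. *BIT*, 26(4), 1986.

## Appendix A. Omitted Proofs

**Proof of Proposition 4.** Assume $r\ge6$. Call the two agents on the small side *hubs* and the others *spokes*. A feasible coalition is a single spoke, one hub with any set of spokes, or both hubs with a non-empty set of spokes. Thus $m=3\cdot2^r+r-1$.

For the splitting recurrence, let $j=\lfloor r/3\rfloor-1$, and attach disjoint sets of $j$ spokes to the two hubs. Each choice is a movement that passes the size test. By Stirling's formula, there are $r!/(j!\,j!\,(r-2j)!)=\Omega(3^r/r)$ choices.

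For the pivot recurrence, choose a hub $y\ne p(A)$. For any set $L$ of spokes avoiding $p(A)$, the set $S=\{y\}\cup L$ is feasible, and its complement is a feasible coalition containing $p(A)$. Hence $S$ arises as a subproblem. At least $2^{|L|-1}$ feasible subsets of $S$ contain $p(S)$. Summing over $L$ gives at least $3^{r-1}/2$ terms.

In a triangle, the hubs lie in different coalitions, since otherwise the other two coalitions would be non-adjacent spokes. The third coalition is a single spoke, and every other spoke may join either hub. Thus $t_\triangle=r2^{r-1}$, and (1) gives $\mu=\Theta(r2^r)$. □

**Proof of Lemma 12.** Let $N_c$ count the non-empty sets with at most $c$ components, so that $N_1=m$. For each pair of agents $a,b$, fix a shortest path between them, and let $I(a,b)$ be its set of interior vertices. Set $I(a,a)=\emptyset$.

Let $U$ have at most $c$ components, where $c\ge2$. If $U$ is connected, take any $a=b$. Otherwise, take $a,b$ in different components of $U$ at minimum distance in $G$. Then $I(a,b)$ is disjoint from $U$, because an interior vertex in $U$ would give a closer pair in different components.

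In both cases, $U'=U\cup I(a,b)$ has at most $c-1$ components, and $U=U'\setminus I(a,b)$. Hence $N_c\le n^2N_{c-1}$. □

**Proof of Lemma 15.** For $0\le i\le n$, write $S_{>i}=S\cap\{a_{i+1},\dots,a_n\}$, and define
$$\varphi_i(S)=\sum_{C\in\mathcal C:\ S_{>i}\subseteq C\subseteq S}\varphi(C).$$
Then $\varphi_0=\varphi$ and $\varphi_n=\zeta\varphi$. If $a_i\notin S$, then $\varphi_i(S)=\varphi_{i-1}(S)$.

Suppose that $a_i\in S$. The terms with $a_i\in C$ sum to $\varphi_{i-1}(S)$. Every other $C$ is connected, so it lies in a unique component $K$ of $S\setminus\{a_i\}$, and this component must contain $S_{>i}$. For such a component, $K_{>i-1}=S_{>i}$. Therefore
$$\varphi_i(S)=\varphi_{i-1}(S)+\sum_{\substack{K\text{ a component of }S\setminus\{a_i\}\\ S_{>i}\subseteq K}}\varphi_{i-1}(K).$$
Only feasible coalitions appear in this formula, and each of the $n$ rounds uses at most $nm$ additions.

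Since $a_i\notin K$, we have $\varphi_{i-1}(K)=\varphi_i(K)$. Each round can thus be reversed by subtracting the same sum. Reversing all the rounds applies $\zeta^{-1}$. □
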